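\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\gr}[1]{\mathbf{#1}}
\newcommand{\imd}{\preccurlyeq}
\newcommand{\smd}{\succcurlyeq}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title[Admissible weights in Nagaev's inequality]{The admissible weights in Nagaev's inequality for martingales and orthomartingales in smooth Banach spaces}
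\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Martingales, orthomartingales, deviation inequalities, conditional variances, integral test.}

\begin{document}

\begin{abstract}
Nagaev's inequality, extended by Giraudo to $r$-smooth Banach spaces, bounds the tail of the maximum of a martingale by two averages of tails against the weight $qu^{q-1}\dd u$ on $(0,1]$. We prove an inequality of this form for $d$-parameter martingales with respect to a commuting filtration, with values in a separable $r$-smooth space. It involves $2^d$ mixed conditional moments and needs no stationarity. We show that the power weight can be replaced in all the terms by a probability measure $\mu$ if and only if $\int_0^1(H/(1+\log H))^d\,\dd u<\infty$, where $H(u)=1-\log\mu((0,u])$. For power weights with $q\geq1$, the best dilation constant common to all the terms has order $(q/\log(eq))^d$. When $d=1$, this replaces Giraudo's $2^{q/r}$. Moment inequalities, exponential inequalities and Baum--Katz estimates follow.
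\end{abstract}

\maketitle

\section{Introduction and main results}

When the increments of a martingale are unbounded, the tail of its maximum is usually estimated through the largest increment and the sum of the conditional variances \cite{Bur,Fre}. Nagaev \cite{Nag} put this principle in a form suited to polynomial tails, and Giraudo \cite[Theorem~1.3]{Gir19} extended it to Banach spaces. Let $(X_i,\F_i)$ be a martingale differences sequence in a separable $r$-smooth space, $1<r\leq2$, and put
\[
S_n^*=\max_{k\leq n}\Big\lVert\sum_{i=1}^kX_i\Big\rVert,\qquad X_n^*=\max_{i\leq n}\norm{X_i},\qquad s_n=\Big(\sum_{i=1}^n\EE\left[\norm{X_i}^r\mid\F_{i-1}\right]\Big)^{1/r}.
\]
Giraudo's inequality reads, for $q,x>0$,
\begin{equation}\label{eq:old}
\PP\ens{S_n^*>x}\leq A\int_0^1\PP\ens{LX_n^*>xu}qu^{q-1}\dd u+A\int_0^1\PP\ens{Ls_n>xu}qu^{q-1}\dd u,
\end{equation}
where $A$ stays bounded for $q\geq1$ and the dilation $L$ is a multiple of $2^{q/r}$. It leaves three questions.
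\begin{itemize}
\item The less mass the weight puts near $0$, the stronger the inequality. Which weights can replace $qu^{q-1}\dd u$?
\item The constants in the moment inequalities of Hitczenko \cite{Hit} and Pinelis \cite{Pin} grow at most linearly in $q$. What is the true order of $L$?
\item Does \eqref{eq:old} have an analogue for random fields? The bound for orthomartingales in \cite[Theorem~1.13]{Gir19} assumes stationarity and uses only the marginal law. The one in \cite[Theorem~1.6]{Gir23} uses $\sum\norm{X_{\gr i}}^r$. Neither involves conditional moments, and both contain an integral over $(1,\infty)$ with a logarithmic factor. It is pointed out in \cite{Gir23} that the stopping time proof of \eqref{eq:old} does not seem to extend to several indices.
\end{itemize}
Theorems~\ref{thm:main} and \ref{thm:opt} answer the three questions together.

Here is the idea of the proof. Write $Q_Z(t)=\inf\ens{z\geq0:\PP\ens{Z>z}\leq t}$ for $t>0$. For $r=2$ and $p\geq1$, an exponential good-$\lambda$ inequality gives
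\begin{equation}\label{eq:idea}
Q_{S_n^*}(4t)\leq Q_{S_n^*}(4te^p)+C\left(p\,Q_{X_n^*}(t)+\sqrt p\,Q_{s_n}(t)\right).
\end{equation}
Good-$\lambda$ inequalities for quantiles are due to Bagby and Kurtz \cite{BK}, and Long \cite{Lon} used them for martingales. We iterate \eqref{eq:idea} along $p=1,2,4,\dots$, which treats all weights at once. To reach several indices, we prove \eqref{eq:idea} for the maximum of a family of random pseudo-metrics. The size of the family enters only through a term damped by $e^{-p}$, so an induction over the coordinates preserves the order of the constants. Finally, a conditional form of Ottaviani's argument replaces Doob's inequality, which would produce integrals over $(1,\infty)$.

Subsection~\ref{sub:mart} contains the result for sequences. Subsection~\ref{sub:field} contains the result for random fields and its converse. Applications are given in Section~\ref{sec:app}, and the proofs in Section~\ref{sec:proofs}.

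\subsection{Martingale differences sequences}\label{sub:mart}

\begin{Definition}[see \cite{Pis}]
Let $1<r\leq2$. A Banach space $B$ is $r$-smooth if, for some equivalent norm and some constant $c$, we have $\norm{x+y}+\norm{x-y}\leq2+c\norm y^r$ whenever $\norm x=1$ and $y\in B$.
\end{Definition}

Such a space is also $r'$-smooth for $1<r'\leq r$, so we do not introduce a second exponent.

\begin{Definition}
A weight is a probability measure $\mu$ on $(0,1]$. We put
\[
H_\mu(u)=1-\log\mu((0,u])\in[1,\infty],\qquad 0<u\leq1.
\]
\end{Definition}

The constants depend on a free parameter $\lambda\in[1,\infty]$ through the functions
\begin{equation}\label{eq:ab}
a(p)=\frac{p}{1+\log_+(p/\lambda)},\qquad b(p)=\frac{a(p)}{\min\ens{p,\lambda}^{1/r}},\qquad p\geq1,
\end{equation}
with $a(\infty)=b(\infty)=\infty$. The two main cases are
\[
\lambda=\infty:\quad a(p)=p,\ \ b(p)=p^{1-1/r};\qquad\qquad\lambda=1:\quad a(p)=b(p)=\frac p{\log(ep)}.
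\]

\begin{Theorem}\label{thm:one}
Let $B$ be a separable $r$-smooth Banach space. There is a constant $C=C(B,r)$ with the following property. Let $\lambda\in[1,\infty]$, and let $\mu_0,\mu_1$ be weights such that
\[
K_0=\int_0^1a(H_{\mu_0}(u))\,\dd u\quad\text{and}\quad K_1=\int_0^1b(H_{\mu_1}(u))\,\dd u
\]
are finite. Then for every $B$-valued martingale differences sequence in $\mathbb L^r$, every $n\geq1$ and every $x>0$,
\[
\PP\ens{S_n^*>x}\leq C\int\PP\ens{CK_0X_n^*>xu}\mu_0(\dd u)+C\int\PP\ens{CK_1s_n>xu}\mu_1(\dd u).
\]
In particular, for $q\geq1$, inequality \eqref{eq:old} holds with $A=C$ and $L=Cq/\log(eq)$. It also holds with $L=Cq$ in the first term and $L=Cq^{1-1/r}$ in the second.
\end{Theorem}

This is the case $d=1$ of the next theorem and its corollary.

\subsection{Orthomartingale differences random fields}\label{sub:field}

\subsubsection{General case}

Let $[d]=\ens{1,\dots,d}$ and $\mathbb N=\ens{0,1,\dots}$. The order $\imd$ and the minimum on $\mathbb N^d$ are coordinatewise. We write $\gr e_k$ for the $k$-th unit vector, $\gr e_J=\sum_{k\in J}\gr e_k$, $\gr1=\gr e_{[d]}$, $\abs{\gr n}=n_1\cdots n_d$ and $\gr i_J=(i_k)_{k\in J}$.

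\begin{Definition}
An increasing family of $\sigma$-algebras $(\F_{\gr i})_{\gr i\in\mathbb N^d}$ is a commuting filtration if $\EE[\EE[Y\mid\F_{\gr i}]\mid\F_{\gr j}]=\EE[Y\mid\F_{\min\ens{\gr i,\gr j}}]$ for all $\gr i,\gr j$ and all integrable $Y$. An orthomartingale differences random field is a family $(X_{\gr i})_{\gr i\smd\gr1}$ of integrable random variables such that, for some commuting filtration, $X_{\gr i}$ is $\F_{\gr i}$-measurable and $\EE[X_{\gr i}\mid\F_{\gr i-\gr e_k}]=0$ for all $k\in[d]$.
\end{Definition}

Fix $\gr n\smd\gr1$. Unless stated otherwise, an index $i_k$ runs over $\ens{1,\dots,n_k}$. Let $S_{\gr m}=\sum_{\gr1\imd\gr i\imd\gr m}X_{\gr i}$ and $S^*_{\gr n}=\max_{\gr1\imd\gr m\imd\gr n}\norm{S_{\gr m}}$. For $J\subset[d]$, define
\begin{equation}\label{eq:VJ}
V_J=\max_{\gr i_{[d]\setminus J}}\Big(\sum_{\gr i_J}\EE\left[\norm{X_{\gr i}}^r\mid\F_{\gr i-\gr e_J}\right]\Big)^{1/r}.
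\end{equation}
Thus $V_\emptyset$ is the largest increment and $V_{[d]}$ is the analogue of $s_n$. For $d=2$, the other two variables measure the largest row and the largest column. With $a$ and $b$ as in \eqref{eq:ab}, let
\[
\phi_J(p)=a(p)^{d-\abs J}\,b(p)^{\abs J}.
\]
This equals $p^{d-\abs J/r}$ for $\lambda=\infty$, and $(p/\log(ep))^d$ for $\lambda=1$.

\begin{Theorem}\label{thm:main}
Let $B$ be a separable $r$-smooth Banach space and $d\geq1$. There is a constant $C=C(B,r,d)$ such that the following holds for every $\lambda\in[1,\infty]$, every $B$-valued orthomartingale differences random field in $\mathbb L^r$ and every $\gr n\smd\gr1$.
\begin{enumerate}
\item For all $t>0$,
\begin{equation}\label{eq:quantile}
Q_{S_{\gr n}^*}(Ct)\leq C\sum_{J\subset[d]}\sum_{j\geq0}\phi_J(2^j)\,Q_{V_J}\big(te^{2^j-1}\big).
\end{equation}
\item If $\mu_J$, $J\subset[d]$, are weights such that each $K_J=\int_0^1\phi_J(H_{\mu_J}(u))\,\dd u$ is finite, then for all $x>0$,
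\begin{equation}\label{eq:main}
\PP\ens{S_{\gr n}^*>x}\leq C\sum_{J\subset[d]}\int\PP\ens{CK_JV_J>xu}\mu_J(\dd u).
\end{equation}
\end{enumerate}
\end{Theorem}

From now on, $C$ is a constant depending only on $B$, $r$ and $d$, whose value may change.

\begin{Corollary}\label{cor:power}
In the setting of Theorem~\ref{thm:main}, for all $q\geq1$ and $x>0$,
\begin{equation}\label{eq:power}
\PP\ens{S_{\gr n}^*>x}\leq C\sum_{J\subset[d]}\int_0^1\PP\ens{C\phi_J(q)V_J>xu}qu^{q-1}\dd u.
\end{equation}
\end{Corollary}

\begin{Remark}
Inequalities \eqref{eq:main} and \eqref{eq:power} extend to fields that are merely integrable, with $V_J\in[0,\infty]$. Apply them to the field $X_{\gr i}\ind\ens{\EE[\norm{X_{\gr i}}^r\mid\F_{\gr i-\gr1}]\leq N}$. It belongs to $\mathbb L^r$, has smaller variables $V_J$, and agrees with the original one up to index $\gr n$ on $\{V_{[d]}^r\leq N\}$. Then let $N\to\infty$, and note that $\PP\{V_{[d]}=\infty\}$ is at most the integral indexed by $J=[d]$.
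\end{Remark}

\subsubsection{Optimality}

Given weights $\mu_J$ and constants $A,L_J\geq1$, consider the inequality
\begin{equation}\label{eq:general}
\PP\ens{S_{\gr n}^*>x}\leq A\sum_{J\subset[d]}\int\PP\ens{L_JV_J>xu}\mu_J(\dd u).
\end{equation}

\begin{Theorem}\label{thm:opt}
Let $1<r\leq2$. Assume that \eqref{eq:general} holds for all bounded real valued orthomartingale differences random fields, all $\gr n$ and all $x>0$. There is a constant $c>0$, depending only on $A$ and $d$, for which the following holds.
\begin{enumerate}
\item If $\mu_J=\mu$ and $L_J=L$ for all $J$, then $L\geq c\int_0^1\big(H_\mu/(1+\log H_\mu)\big)^d\dd u$.
\item If $r=2$, then $L_{[d]}\geq c\int_0^1H_{\mu_{[d]}}^{d/2}\,\dd u$, whatever the other weights are.
\item If $q\geq1$ and $\mu_J=qu^{q-1}\dd u$ for all $J$, then for each $\lambda\in[1,\infty]$ there is a set $J$ with $L_J\geq c\,\phi_J(q)$.
\end{enumerate}
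Moreover, if $r=2$, $q>2$ and all the weights are $qu^{q-1}\dd u$, then deleting any one of the $2^d$ terms makes \eqref{eq:general} false for every choice of the constants.
\end{Theorem}

Comparing items (1) and (2) with Theorem~\ref{thm:main} for $\lambda=1$ and $\lambda=\infty$ gives the integral tests.

\begin{Corollary}\label{cor:test}
Let $B\neq\ens0$ be a separable $r$-smooth space and let $\mu$ be a weight. There exist $A,L\geq1$ such that \eqref{eq:general} holds for all $B$-valued orthomartingale differences random fields in $\mathbb L^r$, with $\mu_J=\mu$ and $L_J=L$ for all $J$, if and only if
\begin{equation}\label{eq:test}
\int_0^1\Big(\frac{H_\mu(u)}{1+\log H_\mu(u)}\Big)^d\dd u<\infty.
\end{equation}
For each sufficiently large $A$, the best $L\geq1$ is comparable to this integral, with constants depending only on $A$, $B$, $r$ and $d$.

If $r=2$, then \eqref{eq:general} holds with $\mu_{[d]}=\mu$, for some constants and some choice of the other weights, if and only if $\int_0^1H_\mu(u)^{d/2}\dd u<\infty$.
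\end{Corollary}

For instance, the weight with $\mu((0,u])=\exp(1-u^{-\gamma})$, $\gamma>0$, satisfies \eqref{eq:test} exactly when $\gamma<1$ if $d=1$, and exactly when $\gamma\leq1/d$ if $d\geq2$. We do not describe all the admissible families of $2^d$ distinct weights, and we do not optimize the numerical value of $C$.

\begin{Remark}
Let us mention the other related results that we know. For two parameters, comparisons with the conditional square function go back to Brossard \cite{Bro}; see also \cite{Wei}, and \cite{Rze} for one side of Davis' inequality. On products of dyadic grids, Li, Liang, Wick and Wu \cite[Theorem~1.2]{LLWW} prove an inequality corresponding to $q=r=2$, in which $V_{[d]}$ alone suffices. By Theorem~\ref{thm:opt}, this is impossible for $q>2$ and general commuting filtrations. They also obtain rearrangement bounds with logarithmic kernels, similar in shape to \eqref{eq:quantile}, for the square function of $f$ in terms of $f$. For one parameter, inequalities between non-moderate functions of two processes were studied by Jacka and Yor \cite{JY}.
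\end{Remark}

\subsubsection{Bounds in terms of the marginal laws}

The next statement removes the stationarity assumption and the factor $(1+\abs{\log u})^{d-1}$ from \cite[Theorem~1.13]{Gir19}.

\begin{Corollary}\label{cor:marg}
In the setting of Theorem~\ref{thm:main}, let $q\geq r$ and $L=C(q/\log(eq))^d$. For all $x>0$,
\[
\PP\ens{S_{\gr n}^*>x\abs{\gr n}^{1/r}}\leq\frac{Cq}{\abs{\gr n}}\sum_{\gr1\imd\gr i\imd\gr n}\int_0^\infty\PP\ens{L\norm{X_{\gr i}}>xu}\min\ens{u^{q-1},u^{r-1}}\dd u.
\]
\end{Corollary}

\section{Applications}\label{sec:app}

In this section, $(X_{\gr i})$ is an orthomartingale differences random field in $\mathbb L^r$ with values in a separable $r$-smooth space $B$.

\subsection{Moment and exponential inequalities}

\begin{Theorem}\label{thm:ros}
For all $\lambda\in[1,\infty]$ and $q\geq1$,
\begin{equation}\label{eq:ros}
\norm{S_{\gr n}^*}_q\leq C\sum_{J\subset[d]}\phi_J(q)\norm{V_J}_q,
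\end{equation}
and the same inequality holds for the weak $\mathbb L^q$ quasi-norms. Moreover, for all positive numbers $v_J$,
\begin{equation}\label{eq:FN}
\PP\Big\{S_{\gr n}^*>C\sum_{J\subset[d]}\phi_J(q)v_J\Big\}\leq Ce^{-q}+C\sum_{J\subset[d]}\PP\ens{V_J>v_J}.
\end{equation}
\end{Theorem}

For $d=1$, $r=2$ and $q\geq2$, inequality \eqref{eq:ros} is due to Hitczenko \cite{Hit} and Pinelis \cite[Theorem~4.1]{Pin}. The growth rates $q^{d-\abs J/2}$ and $(q/\log q)^d$ are those obtained by Gin\'e, Lata\l a and Zinn \cite{GLZ} for canonical $U$-statistics of independent variables. For multi-parameter dyadic martingales, the rate $q^{d/2}$ appears in \cite{LPW}.

Weights that are not powers give a Bernstein inequality whose parameters are random.

\begin{Theorem}\label{thm:exp}
Let $d_J=d-\abs J/r$. For all $0<\gamma<1$ and $x>0$,
\[
\PP\ens{S_{\gr n}^*>x}\leq C\sum_{J\subset[d]}\EE\exp\Big(-\Big(\frac{(1-\gamma)x}{CV_J}\Big)^{\gamma/d_J}\Big).
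\]
If $r=2$, there are no constants $A,L$ such that $\PP\ens{S_{\gr n}^*>x}\leq A\sum_J\EE\exp(-(x/(LV_J))^{1/d_J})$ holds for all $x$, all $\gr n$ and all bounded real valued fields.
\end{Theorem}

The exponentials are read as $0$ when $V_J=0$. By \eqref{eq:FN}, the exponents $1/d_J$ are valid when the $V_J$ are replaced by deterministic upper bounds.

\subsection{Baum--Katz estimates}

\begin{Theorem}\label{thm:BK}
Let $\alpha>1/r$ and $p\geq1/\alpha$. Assume the following.
\begin{enumerate}
\item There is a random variable $Y\geq0$ with $\EE[Y^p(1+\log_+Y)^{d-1}]<\infty$ such that $\PP\ens{\norm{X_{\gr i}}>t}\leq\PP\ens{Y>t}$ for all $\gr i$ and $t$.
\item The variables $\EE[\norm{X_{\gr i}}^r\mid\F_{\gr i-\gr e_k}]$, $\gr i\smd\gr1$, $k\in[d]$, are bounded in $\mathbb L^{p_0/r}$ for some $p_0\geq r$ with $p_0(\alpha-1/r)>p\alpha-1$.
\end{enumerate}
Then $\sum_{\gr n\smd\gr1}\abs{\gr n}^{p\alpha-2}\,\PP\ens{S_{\gr n}^*>\eps\abs{\gr n}^\alpha}<\infty$ for every $\eps>0$.
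\end{Theorem}

The rate and the moment condition on $Y$ are those of Gut's theorem for i.i.d.\ real valued fields \cite[Theorem~4.1]{Gut}.

\section{Proofs}\label{sec:proofs}

Passing to an equivalent norm affects only the constants in the upper bounds. We may therefore assume that, for some $D\geq1$,
\begin{equation}\label{eq:smooth}
\norm{x+y}^r+\norm{x-y}^r\leq2\norm x^r+D^r\norm y^r,\qquad x,y\in B.
\end{equation}
Indeed, for $\norm x=1$, apply $\abs{1+\delta}^r\leq1+r\delta+2\abs\delta^r$ to $\delta=\norm{x\pm y}-1$ and add the two inequalities. The general case follows by homogeneity.

Let $U$ and $Y$ be $B$-valued and in $\mathbb L^r$, with $U$ measurable for a $\sigma$-algebra $\G$ and $\EE[Y\mid\G]=0$. Jensen's inequality gives $\EE[\norm{U-Y}^r\mid\G]\geq\norm U^r$, so \eqref{eq:smooth} yields
\begin{equation}\label{eq:step}
\EE\left[\norm{U+Y}^r\mid\G\right]\leq\norm U^r+D^r\,\EE\left[\norm Y^r\mid\G\right].
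\end{equation}

The functions $a$ and $b$ are non-decreasing, and $1\leq b(p)\leq a(p)\leq p$. For $1\leq p\leq p'$, the definitions give
\begin{equation}\label{eq:reg}
\max\ens{\frac{a(p')}{a(p)},\frac{b(p')}{b(p)}}\leq\frac{p'}p,\qquad
\max\ens{\frac{a(p)}{a(p')},\frac{b(p)}{b(p')}}\leq\Big(\frac p{p'}\Big)^{1-1/r}\Big(1+\log\frac{p'}p\Big).
\end{equation}
Write $a_j=a(2^j)$ and $b_j=b(2^j)$. For $\alpha,\beta\in\mathbb N$ with $\alpha+\beta\geq1$, it follows that
\begin{equation}\label{eq:geom}
\sum_{i=0}^ja_i^\alpha b_i^\beta\leq C\,a_j^\alpha b_j^\beta,
\end{equation}
with a constant depending only on $r$. Finally, recall that $Q_Z(t)\leq z$ if and only if $\PP\ens{Z>z}\leq t$, for $z\geq0$. In particular, $Q_Z(t)=0$ for $t\geq1$.

\subsection{Estimates in one direction}

\begin{Definition}
Let $(\G_l)_{0\leq l\leq n}$ be a filtration. A controlled pair $(\rho,w)$ consists of a random pseudo-metric $\rho$ on $\ens{0,\dots,n}$ and non-negative integrable variables $w_1,\dots,w_n$ with the following properties. For $0\leq i<l\leq n$, the variable $\rho(i,l)$ is $\G_l$-measurable, $w_l$ is $\G_{l-1}$-measurable, and
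\[
\EE\left[\rho(i,l)^r\mid\G_{l-1}\right]\leq\rho(i,l-1)^r+w_l.
\]
\end{Definition}

Put $W_l=w_1+\dots+w_l$ and $W_0=0$. For stopping times $\sigma\leq\tau\leq n$, we have
\[
\rho(\sigma,\tau)^r=\sum_{i<l}\ind\ens{\sigma=i,\ \tau\geq l}\big(\rho(i,l)^r-\rho(i,l-1)^r\big).
\]
Each indicator is $\G_{l-1}$-measurable, hence
\begin{equation}\label{eq:optional}
\EE\left[\rho(\sigma,\tau)^r\right]\leq\EE\left[W_\tau-W_\sigma\right].
\end{equation}

In this subsection, $(\rho_\theta,w_\theta)_{\theta\in\Theta}$ is a finite family of controlled pairs for the same filtration. We set
\begin{gather*}
M=\max_{\theta,l}\rho_\theta(0,l),\qquad T=\max_\theta\rho_\theta(0,n),\qquad\Delta=\max_{\theta,l}\rho_\theta(l-1,l),\\
s=\max_\theta W_{\theta,n}^{1/r},\qquad\Sigma=\Big(\sum_\theta W_{\theta,n}\Big)^{1/r}.
\end{gather*}

\begin{Lemma}\label{lem:ott}
For all $t>0$, we have $Q_M(4t)\leq Q_T(t)+2Q_s(t)$.
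\end{Lemma}

\begin{proof}
Let $x=Q_T(t)$ and $v>Q_s(t)$. The event $E=\ens{T>x}\cup\ens{s>v}$ has probability at most $2t$. Order $\Theta$, and partition $\ens{M>x+2v}$ according to the first $l$, and then the first $\theta$, for which $\rho_\theta(0,l)>x+2v$. Let $G\in\G_l$ be the cell corresponding to $(l,\theta)$.

Since $W_\theta$ is predictable and non-decreasing, $\nu=\max\ens{i\leq n:W_{\theta,i}\leq v^r}$ is a stopping time. So is the variable $\tau$ equal to $\max\ens{l,\nu}$ on $G$ and to $l$ elsewhere. By \eqref{eq:optional}, $\EE[\rho_\theta(l,\tau)^r]\leq v^r\PP(G)$. On $G\setminus E$, we have $\tau=n$ and
\[
\rho_\theta(l,n)\geq\rho_\theta(0,l)-\rho_\theta(0,n)>2v.
\]
Thus $\PP(G\setminus E)\leq2^{-r}\PP(G)$, and so $\PP(G)\leq2\PP(G\cap E)$. Summing over the cells gives $\PP\ens{M>x+2v}\leq4t$. It remains to let $v$ decrease to $Q_s(t)$.
\end{proof}

The next lemma is a good-$\lambda$ inequality of Bennett type; compare \cite{Hit,Pin} for a single martingale. Its proof uses successive exit times, as do the classical inequalities of Hoffmann-J{\o}rgensen and Khas'minskii. The point for us is that $\Sigma$ enters only through a factor that is not raised to the power $m$.

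\begin{Lemma}\label{lem:good}
For $x,y\geq0$, $h,v,z>0$ and $m\in\mathbb N$,
\begin{multline*}
\PP\ens{M>x+y+(m+1)(y+h),\ \Delta\leq y,\ s\leq v,\ \Sigma\leq z}\\
\leq\Big(\frac zh\Big)^r\,\frac{(v/h)^{rm}}{m!}\,\PP\ens{M>x}.
\end{multline*}
\end{Lemma}

\begin{proof}
With $\inf\emptyset=\infty$, define the stopping times
\[
\tau_{\theta,0}=\tau_0=\inf\Big\{l:\max_{\theta'}\rho_{\theta'}(0,l)>x\Big\},\qquad\tau_{\theta,k+1}=\inf\ens{l>\tau_{\theta,k}:\rho_\theta(\tau_{\theta,k},l)>h}.
\]
For $c\geq0$, the variables
\[
\nu=\max\Big\{l\leq n:\sum_\theta W_{\theta,l}\leq z^r\Big\},\qquad\nu_\theta(c)=\max\ens{l\leq\nu:W_{\theta,l}\leq c}
\]
are also stopping times, by predictability. Let $F_{\theta,k}(c)=\PP\ens{\tau_{\theta,k}\leq\nu_\theta(c)}$. Apply \eqref{eq:optional} to $\min\ens{\tau_{\theta,k},\nu_\theta(c)}$ and $\min\ens{\tau_{\theta,k+1},\nu_\theta(c)}$. Markov's inequality gives
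\begin{equation}\label{eq:rec}
h^rF_{\theta,k+1}(c)\leq\EE\left[\big(W_{\theta,\nu_\theta(c)}-W_{\theta,\tau_{\theta,k}}\big)\ind\ens{\tau_{\theta,k}\leq\nu_\theta(c)}\right].
\end{equation}
For $k=0$, we sum over $\theta$ and use $\sum_\theta W_{\theta,\nu}\leq z^r$ to get
\[
\sum_\theta F_{\theta,1}(c)\leq(z/h)^r\,\PP\ens{M>x}.
\]
For $k\geq1$, the right hand side of \eqref{eq:rec} is at most
\[
\EE\left[\big(c-W_{\theta,\tau_{\theta,k}}\big)_+\ind\ens{\tau_{\theta,k}\leq\nu}\right]=\int_0^cF_{\theta,k}(c')\,\dd c'.
\]
By induction on $m$,
\begin{equation}\label{eq:factorial}
\sum_\theta F_{\theta,m+1}(c)\leq\Big(\frac zh\Big)^r\frac{(c/h^r)^m}{m!}\,\PP\ens{M>x}.
\end{equation}

On the event in the statement, $\nu_\theta(v^r)=n$ for all $\theta$. Choose $\theta$ and $l$ with $\rho_\theta(0,l)=M$. Then $\tau_0\leq l$ and $\rho_\theta(0,\tau_0)\leq x+y$. Also, $\rho_\theta(\tau_{\theta,k},\tau_{\theta,k+1})\leq h+y$ whenever $\tau_{\theta,k+1}$ is finite. If we had $\tau_{\theta,k}\leq l<\tau_{\theta,k+1}$ for some $k\leq m$, the triangle inequality would give $M\leq x+y+k(y+h)+h$, a contradiction. Therefore $\tau_{\theta,m+1}\leq n=\nu_\theta(v^r)$, and \eqref{eq:factorial} with $c=v^r$ concludes the proof.
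\end{proof}

For $t>0$, write $t_j=te^{2^j-1}$. For a non-negative variable $Z$ and $\alpha,\beta\in\mathbb N$, define
\[
N_{0,0}(Z,t)=Q_Z(t),\qquad N_{\alpha,\beta}(Z,t)=\sum_{j\geq0}a_j^\alpha b_j^\beta\,Q_Z(t_j)\quad\text{if }\alpha+\beta\geq1.
\]
These sums have finitely many non-zero terms. They are non-increasing in $t$, non-decreasing and positively homogeneous in $Z$, and at least $Q_Z(t)$.

\begin{Lemma}\label{lem:ladder}
If $\alpha+\beta\leq d$, then for all $t>0$,
\[
N_{\alpha,\beta}(M,4t)\leq C\big(N_{\alpha+1,\beta}(\Delta,t)+N_{\alpha,\beta+1}(s,t)+Q_\Sigma(t)\big),
\]
where $C$ depends only on $r$ and $d$.
\end{Lemma}

\begin{proof}
We first show that, for $p\geq1$ and $t>0$,
\begin{equation}\label{eq:rung}
Q_M(4t)\leq Q_M(4te^p)+15a(p)Q_\Delta(t)+15b(p)\big(Q_s(t)+e^{-p}Q_\Sigma(t)\big).
\end{equation}
Let $\ell=\min\ens{p,\lambda}$ and $\kappa=p/\ell\geq1$, so that $a(p)=p/(1+\log\kappa)$. Take $v>Q_s(t)+e^{-p}Q_\Sigma(t)$, and use Lemma~\ref{lem:good} with
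\[
x=Q_M(4te^p),\qquad y=Q_\Delta(t),\qquad z=e^pv,\qquad h=v\ell^{-1/r},\qquad m=\lceil12a(p)\rceil.
\]
Since $1+\log\kappa\leq2\sqrt\kappa$, we have $m/(e\ell)\geq6\sqrt\kappa/e\geq\sqrt{e\kappa}$. Hence
\[
\frac{\ell^m}{m!}\leq\Big(\frac{e\ell}m\Big)^m\leq\exp\Big(-\frac m2(1+\log\kappa)\Big)\leq e^{-6p}.
\]
Moreover, $(z/h)^r=e^{rp}\ell\leq e^{3p}$. The bound in Lemma~\ref{lem:good} is thus at most $e^{-3p}\cdot4te^p\leq t$. Each of the events $\ens{\Delta>y}$, $\ens{s>v}$ and $\ens{\Sigma>z}$ has probability at most $t$. Consequently,
\[
Q_M(4t)\leq x+(m+2)(y+h).
\]
As $m+2\leq15a(p)$ and $a(p)h=b(p)v$, inequality \eqref{eq:rung} follows by letting $v$ decrease to its lower bound.

Now $t_{j+1}=t_je^{2^j}$, and $Q_M(4t_j)=0$ for large $j$. Apply \eqref{eq:rung} with $(t,p)=(t_j,2^j)$ and sum over $j\geq i$:
\[
Q_M(4t_i)\leq15\sum_{j\geq i}\Big(a_jQ_\Delta(t_j)+b_jQ_s(t_j)+b_je^{-2^j}Q_\Sigma(t)\Big).
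\]
If $\alpha=\beta=0$, take $i=0$. Otherwise, multiply by $a_i^\alpha b_i^\beta$, sum over $i$, exchange the sums and use \eqref{eq:geom}. In both cases, the coefficient of $Q_\Sigma(t)$ is at most $C\sum_j2^{j(d+1)}e^{-2^j}<\infty$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:one} and \ref{thm:main} and of Corollaries~\ref{cor:power} and \ref{cor:marg}}

Fix $\gr n$. For $k\in[d]$ and $0\leq l\leq n_k$, let $\G^k_l=\F_{\gr m}$, where $\gr m$ is obtained from $\gr n$ by replacing $n_k$ with $l$. For $J\subset[d]$, let $\EE_{\gr i_J}$ be the conditional expectation given $\F_{\gr m}$, where now $m_k=i_k-1$ for $k\in J$ and $m_k=n_k$ for $k\notin J$. The commutation property has the following consequences.
\begin{itemize}
\item We have $\EE_{\gr i_J}\norm{X_{\gr i}}^r=\EE[\norm{X_{\gr i}}^r\mid\F_{\gr i-\gr e_J}]$ and $\EE[X_{\gr i}\mid\G^k_{i_k-1}]=0$.
\item For $k\notin J$, the operators $\EE_{\gr i_J}$ and $\EE[\,\cdot\mid\G_l^k]$ commute. When $l=i_k-1$, their product is $\EE_{\gr i_{J\cup\ens k}}$.
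\end{itemize}

\begin{Lemma}\label{lem:pair}
Let $k\notin J$. For each $\gr i_J$, let $(Y_{\gr i_J,l})_{1\leq l\leq n_k}$ be a $B$-valued martingale differences sequence in $\mathbb L^r$ with respect to $(\G^k_l)_l$. Then
\[
\rho(i,l)=\Big(\sum_{\gr i_J}\EE_{\gr i_J}\Big\lVert\sum_{i<j\leq l}Y_{\gr i_J,j}\Big\rVert^r\Big)^{1/r}\quad(i\leq l),\qquad w_l=D^r\sum_{\gr i_J}\EE_{\gr i_J}\EE\left[\norm{Y_{\gr i_J,l}}^r\mid\G^k_{l-1}\right]
\]
define a controlled pair for $(\G^k_l)_l$, with $\rho$ extended by symmetry.
\end{Lemma}

\begin{proof}
The conditional Minkowski inequality shows that $\rho$ is almost surely a pseudo-metric. The operator $\EE_{\gr i_J}$ preserves $\G_l^k$-measurability, because it commutes with $\EE[\,\cdot\mid\G_l^k]$. This gives the measurability requirements. For the remaining condition, move $\EE[\,\cdot\mid\G^k_{l-1}]$ inside $\EE_{\gr i_J}$ and apply \eqref{eq:step}.
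\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item (1)]
For disjoint sets $I,J\subset[d]$, write $U=[d]\setminus(I\cup J)$ and define
\begin{align*}
Z_{I,J}&=\max_{\gr i_I}\Big(\sum_{\gr i_J}\EE_{\gr i_J}\Big\lVert\sum_{\gr i_U}X_{\gr i}\Big\rVert^r\Big)^{1/r},\\
Z^*_{I,J}&=\max_{\gr m_I\imd\gr n_I}\Big(\sum_{\gr i_J}\EE_{\gr i_J}\Big\lVert\sum_{\gr i_I\imd\gr m_I}\sum_{\gr i_U}X_{\gr i}\Big\rVert^r\Big)^{1/r}.
\end{align*}
Then $Z^*_{[d],\emptyset}=S^*_{\gr n}$ and $Z^*_{\emptyset,J}=Z_{\emptyset,J}$. If $U=\emptyset$, then $Z_{I,J}=V_J$.

\emph{Step 1: removing the maximum over partial sums.} Let $k\in I$ and $I'=I\setminus\ens k$. For each $\theta=\gr m_{I'}$, apply Lemma~\ref{lem:pair} to
\[
Y_{\gr i_J,i_k}=\sum_{\gr i_{I'}\imd\gr m_{I'}}\sum_{\gr i_U}X_{\gr i}.
\]
For the resulting family, $M=Z^*_{I,J}$, $T=Z^*_{I',J}$ and $s=DZ^*_{I',J\cup\ens k}$. By Lemma~\ref{lem:ott},
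\[
Q_{Z^*_{I,J}}(4t)\leq Q_{Z^*_{I',J}}(t)+2D\,Q_{Z^*_{I',J\cup\ens k}}(t).
\]
Starting from $(I,J)=([d],\emptyset)$ and treating the $d$ coordinates in turn, we obtain
\begin{equation}\label{eq:nomax}
Q_{S^*_{\gr n}}(4^dt)\leq\sum_{J\subset[d]}(2D)^{\abs J}Q_{Z_{\emptyset,J}}(t).
\end{equation}

\emph{Step 2: the induction.} Let $R(t)=\sum_{J\subset[d]}N_{d-\abs J,\abs J}(V_J,t)$, which is the double sum in \eqref{eq:quantile}. We claim that for all disjoint $I$ and $J$ there is a constant $C_{I,J}$, depending only on $r$, $D$ and $d$, such that
\begin{equation}\label{eq:claim}
N_{\abs I,\abs J}(Z_{I,J},C_{I,J}t)\leq C_{I,J}R(t),\qquad t>0.
\end{equation}
We prove this simultaneously for all fields in all separable spaces satisfying \eqref{eq:smooth} with the given $D$. The induction runs downward on $(\abs J,\abs I)$ in lexicographic order.

If $U=\emptyset$, the claim holds with $C_{I,J}=1$. Otherwise, choose $k\in U$. For each $\theta=\gr i_I$, apply Lemma~\ref{lem:pair} to $Y_{\gr i_J,i_k}=\sum_{\gr i_{U\setminus\ens k}}X_{\gr i}$. For this family,
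\[
M\geq Z_{I,J},\qquad\Delta=Z_{I\cup\ens k,J},\qquad s=DZ_{I,J\cup\ens k}.
\]

To identify $\Sigma$, we pass to an $\ell^r$-sum, as in \cite{Gir23}. Let $\widetilde B$ be the $\ell^r$-sum of copies of $B$ indexed by the values of $\gr i_I$. It satisfies \eqref{eq:smooth} with the same $D$. For $\gr i\imd\gr n$, let $\widetilde X_{\gr i}\in\widetilde B$ have the entry $X_{\gr i}$ in position $\gr i_I$ and zeros elsewhere. This is an orthomartingale differences random field with $\lVert\widetilde X_{\gr i}\rVert=\norm{X_{\gr i}}$, so it has the same function $R$. Moreover,
\[
\Big\lVert\sum_{\gr i_I}\sum_{\gr i_{U\setminus\ens k}}\widetilde X_{\gr i}\Big\rVert^r=\sum_{\gr i_I}\Big\lVert\sum_{\gr i_{U\setminus\ens k}}X_{\gr i}\Big\rVert^r.
\]
Hence $\Sigma=D\widetilde Z_{\emptyset,J\cup\ens k}$, where $\widetilde Z$ is computed from $\widetilde X$. Lemma~\ref{lem:ladder} now gives
\begin{multline*}
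N_{\abs I,\abs J}(Z_{I,J},4t)\leq CD\Big(N_{\abs I+1,\abs J}\big(Z_{I\cup\ens k,J},t\big)\\
+N_{\abs I,\abs J+1}\big(Z_{I,J\cup\ens k},t\big)+N_{0,\abs J+1}\big(\widetilde Z_{\emptyset,J\cup\ens k},t\big)\Big).
\end{multline*}
The induction hypothesis covers the three terms on the right. Replacing $t$ by $C't$, where $C'$ is the largest of their three constants, proves \eqref{eq:claim}.

In particular, $Q_{Z_{\emptyset,J}}(Ct)\leq CR(t)$ for all $J$. Together with \eqref{eq:nomax}, this proves \eqref{eq:quantile}.
\end{proof}

For a weight $\mu$, let $u_j(\mu)$ be the length of the interval $\ens{u\in(0,1]:H_\mu(u)>2^j}$. Since $H_\mu$ is non-increasing,
\begin{equation}\label{eq:uj}
H_\mu(u)\leq2^j\ \text{ for }u_j(\mu)<u\leq1,\qquad\mu\big((0,u_j(\mu))\big)\leq e^{1-2^j}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item (2)]
Let $Y_J=C_1K_JV_J/x$, with $C_1$ to be chosen, and let
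\[
t>\sum_J\int\PP\ens{Y_J>u}\mu_J(\dd u).
\]
For $0<u\leq1$, monotonicity gives $\PP\ens{Y_J>u}\mu_J((0,u])\leq t$, that is, $\PP\ens{Y_J>u}\leq te^{H_{\mu_J}(u)-1}$. By \eqref{eq:uj} and $H_{\mu_J}(1)=1$, we get $Q_{Y_J}(t_j)\leq u_j(\mu_J)$. Using \eqref{eq:geom},
\[
\sum_{j\geq0}\phi_J(2^j)Q_{Y_J}(t_j)\leq\int_0^1\sum_{j\,:\,2^j<H_{\mu_J}(u)}\phi_J(2^j)\,\dd u\leq CK_J.
\]
Therefore $R(t)\leq2^dCx/C_1$. For a suitable $C_1=C_1(B,r,d)$, inequality \eqref{eq:quantile} yields $Q_{S^*_{\gr n}}(Ct)\leq x$, that is, $\PP\ens{S^*_{\gr n}>x}\leq Ct$. Taking the infimum over $t$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power} and Theorem~\ref{thm:one}]
For $\mu_J=qu^{q-1}\dd u$, we have $H_{\mu_J}(u)=1+q\log(1/u)\leq q\log(e/u)$. By \eqref{eq:reg},
\[
K_J\leq\phi_J(q)\int_0^1\log^d(e/u)\,\dd u,
\]
which proves \eqref{eq:power}. Theorem~\ref{thm:one} is the case $d=1$, where $V_\emptyset=X_n^*$ and $V_{\ens1}=s_n$.
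\end{proof}

We shall use repeatedly that, for $Z\geq0$,
\begin{equation}\label{eq:min}
\int_0^1\PP\ens{Z>u}qu^{q-1}\dd u=\EE\min\ens{1,Z^q}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:marg}]
Let $\Phi(z)=z^{q/r}$ on $[0,1]$ and $\Phi(z)=1+(q/r)(z-1)$ for $z\geq1$. This function is convex, increasing, and at least $\min\{1,z^{q/r}\}$. Since $V_J^r\leq\sum_{\gr i}\EE[\norm{X_{\gr i}}^r\mid\F_{\gr i-\gr e_J}]$, two applications of Jensen's inequality give
\[
\EE\min\Big\{1,\Big(\frac{LV_J}{x\abs{\gr n}^{1/r}}\Big)^q\Big\}\leq\frac1{\abs{\gr n}}\sum_{\gr i}\EE\,\Phi\Big(\frac{L^r\norm{X_{\gr i}}^r}{x^r}\Big).
\]
The derivative of $u\mapsto\Phi(u^r)$ is $q\min\{u^{q-1},u^{r-1}\}$. We conclude by \eqref{eq:min} and \eqref{eq:power} with $\lambda=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

All the examples are built from $d$ independent sequences $(\eta^k_l)_{l\geq1}$ of independent, symmetric, bounded random variables. The filtration $\F_{\gr i}=\sigma(\eta^k_l:l\leq i_k,\ k\in[d])$ is commuting \cite[Proposition~1.2]{Gir23}. For the product field $X_{\gr i}=\prod_k\eta^k_{i_k}$,
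\begin{equation}\label{eq:product}
S_{\gr n}=\prod_{k=1}^d\sum_{l\leq n_k}\eta_l^k,\qquad V_J=\prod_{k\notin J}\max_{l\leq n_k}\abs{\eta^k_l}\ \prod_{k\in J}\Big(\sum_{l\leq n_k}\EE\abs{\eta^k_l}^r\Big)^{1/r}.
\end{equation}
For items (1) and (2), we place product fields along the diagonal. Each one is switched on only if all the previous ones were large.

\begin{Lemma}\label{lem:chain}
Let $\mu$ be a weight, $u_j=u_j(\mu)$, $1\leq j_0\leq N$ and $0<\delta\leq1$. Put $c_j=u_j-u_{j+1}$ for $j_0\leq j<N$, and $c_N=u_N$. For each $j_0\leq j\leq N$, suppose we are given $g_j>0$ and i.i.d.\ symmetric variables $\xi_{j,1},\dots,\xi_{j,m_j}$ such that
\[
\abs{\xi_{j,1}}\leq\delta,\qquad m_j\EE\abs{\xi_{j,1}}^r\leq1,\qquad\pi_j:=\PP\Big\{\sum_l\xi_{j,l}\geq g_j\Big\}^d\geq\exp(-2^{j-2}).
\]
Then there exist a bounded real valued orthomartingale differences random field, an index $\gr n$ and a number $\eps\geq\exp(-2^{N-1})$ such that, for all $J$,
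\[
\PP\Big\{S_{\gr n}\geq\sum_{j=j_0}^Nc_jg_j^d\Big\}\geq\eps,\qquad V_J\leq\delta^{d-\abs J},\qquad\int\PP\ens{V_J>u}\mu(\dd u)\leq\eps\sum_{j\geq j_0}e^{1-2^{j-1}}.
\]
\end{Lemma}

\begin{proof}
Let $n=\sum_jm_j$ and $\gr n=(n,\dots,n)$. Split $\ens{1,\dots,n}$ into consecutive intervals $\Lambda_N,\Lambda_{N-1},\dots,\Lambda_{j_0}$, in this order, with $\abs{\Lambda_j}=m_j$. For $l\in\Lambda_j$, let $\eta^k_l$ have the law of $\xi_{j,1}$. Say that block $j$ succeeds if $\sum_{l\in\Lambda_j}\eta^k_l\geq g_j$ for all $k$. These events are independent and have probabilities $\pi_j$. Let $G_j$ be the event that all the blocks $j+1,\dots,N$ succeed, with $G_N=\Omega$. Define
\[
X_{\gr i}=c_j\,\ind_{G_j}\prod_{k=1}^d\eta^k_{i_k}\quad\text{if }\gr i\in\Lambda_j^d,
\]
and $X_{\gr i}=0$ outside these cubes. Since $G_j\in\F_{\gr i-\gr1}$ for $\gr i\in\Lambda_j^d$, this is an orthomartingale differences random field.

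All the blocks succeed with probability $\eps=\prod_j\pi_j\geq\exp(-2^{N-1})$, and then $S_{\gr n}\geq\sum_jc_jg_j^d$. Furthermore,
\[
\PP(G_j)=\eps\prod_{l=j_0}^j\pi_l^{-1}\leq\eps\exp(2^{j-1}).
\]
By Minkowski's inequality, $V_J$ is subadditive as a function of the field. Computing on each cube as in \eqref{eq:product}, we get
\[
V_J\leq\delta^{d-\abs J}\sum_jc_j\ind_{G_j}.
\]
The events $G_j$ increase with $j$, so the last sum equals $u_{j^*}\leq1$, where $j^*$ is the least $j$ for which $G_j$ occurs. By \eqref{eq:uj},
\[
\int\PP\ens{V_J>u}\mu(\dd u)\leq\sum_{j=j_0}^N\PP(G_j)\,\mu((0,u_j))\leq\eps\sum_{j\geq j_0}e^{2^{j-1}}e^{1-2^j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We take $j_0$, depending only on $A$ and $d$, so large that
\[
2^dA\sum_{j\geq j_0}e^{1-2^{j-1}}\leq\frac12
\]
and that the two further requirements stated below hold.

(1) Let $\lambda=1$, $\phi=a^d$ and $m_j=g_j=\lfloor a(2^j)/(4d)\rfloor$. We require $m_j\geq1$ for $j\geq j_0$, so that $g_j\geq a(2^j)/(8d)$. Let $\xi_{j,1}$ take each of the values $\pm1$ with probability $1/(2m_j)$, and the value $0$ otherwise. Since $2m_j\leq2^j$,
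\[
\pi_j=(2m_j)^{-dm_j}\geq\exp\big(-dm_j\log2^j\big)\geq\exp(-2^{j-2}).
\]
Apply \eqref{eq:general} with $x=L$ to the field of Lemma~\ref{lem:chain}, with $\delta=1$. The right hand side is at most $\eps/2$, which forces $\sum_jc_jg_j^d\leq L$. Thus
\begin{equation}\label{eq:lower}
\sum_{j=j_0}^Nc_j\phi(2^j)\leq(8d)^dL.
\end{equation}
The set $\{2^j<H_\mu\leq2^{j+1}\}$ has length $c_j$ for $j<N$, and $\{H_\mu>2^N\}$ has length $c_N$. Since $\phi(2p)\leq2^d\phi(p)$ and $L\geq1$,
\[
\int_0^1\phi\big(\min\{H_\mu,2^{N+1}\}\big)\dd u\leq\phi(2^{j_0})+2^d\sum_{j=j_0}^Nc_j\phi(2^j)\leq\big(2^{dj_0}+(16d)^d\big)L.
\]
Letting $N\to\infty$ proves (1).

(2) Let $\mu=\mu_{[d]}$, $L=L_{[d]}$, $\phi(p)=p^{d/2}$ and $g_j=(2^j/(4d))^{1/2}$. We require that a standard normal variable exceed $g_j$ with probability greater than $e^{-g_j^2}$, for all $j\geq j_0$. Fix $N$, take all the $m_j$ equal to $m$, and let $\xi_{j,1}=\pm m^{-1/2}$ with equal probabilities. By the central limit theorem, Lemma~\ref{lem:chain} applies for all large $m$, with $\delta=m^{-1/2}$.

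In \eqref{eq:general} with $x=L$, the contribution of $J=[d]$ is at most $\eps/2$. Every other contribution is at most $A\mu_J((0,L_J\delta/L])$, which tends to $0$ as $m\to\infty$. On the other hand, $\eps\geq\exp(-2^{N-1})$ for all $m$. For large $m$, the right hand side is therefore less than $\eps$, and again $\sum_jc_jg_j^d\leq L$. So \eqref{eq:lower} holds for the present $\phi$, and we conclude as in (1).

(3) Let $\ell=\min\ens{q,\lambda}$, $m=\lfloor a(q)\rfloor\geq a(q)/2$ and $\gr n=(m,\dots,m)$. Take the product field in which $\eta_l^k$ equals each of $\pm1$ with probability $\frac12\min\ens{1,\ell/m}$, and $0$ otherwise. This probability is at least $\ell/(eq)$, and $m\log(eq/\ell)\leq q$. Hence $\PP\{S_{\gr n}=m^d\}\geq e^{-dq}$. Also, $V_J\leq\ell^{\abs J/r}$ by \eqref{eq:product}. Taking $x=m^d/2$ in \eqref{eq:general} and using \eqref{eq:min}, we get
\[
e^{-dq}\leq A\sum_J\big(2L_J\ell^{\abs J/r}m^{-d}\big)^q.
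\]
Thus $L_J\geq c\,a(q)^d\ell^{-\abs J/r}=c\,\phi_J(q)$ for some $J$.

Finally, let $r=2$ and $q>2$, and suppose that the term indexed by $J_0$ is deleted. Take the following product field. For $k\in J_0$, let $n_k=m$ and $\eta_l^k=\pm m^{-1/2}$ with equal probabilities. For $k\notin J_0$, let $n_k=1$, and let $\eta_1^k$ equal each of $\pm1$ with probability $\eps/2$, and $0$ otherwise. For large $m$, the central limit theorem gives $\PP\ens{S_{\gr n}^*>1/2}\geq4^{-d}\eps^{d-\abs{J_0}}$. By \eqref{eq:product},
\[
\EE\left[V_J^q\right]=\eps^{d-\abs{J_0}}\;m^{-q\abs{J_0\setminus J}/2}\;\eps^{(q/2-1)\abs{J\setminus J_0}}.
\]
For $J\neq J_0$, this is $o(\eps^{d-\abs{J_0}})$ as $m\to\infty$ and $\eps\to0$. By \eqref{eq:min}, the remaining terms cannot bound $\PP\ens{S_{\gr n}^*>1/2}$.
\end{proof}

Corollary~\ref{cor:test} follows, since a non-zero Banach space contains an isometric copy of $\mathbb R$. For the sufficiency in its last assertion, take $\lambda=\infty$ and let the other weights be the Lebesgue measure.

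\subsection{Proofs of the results of Section~\ref{sec:app}}

\begin{proof}[Proof of Theorem~\ref{thm:ros}]
Use \eqref{eq:power} with $2q$ in place of $q$. Since $\phi_J(2q)\leq2^d\phi_J(q)$, the dilations can be taken equal to $L_J=C\phi_J(q)$. Multiply by $qx^{q-1}$ and integrate over $x>0$. As $\int_0^1u^{-q}\,2qu^{2q-1}\dd u=2$, we obtain
\[
\EE\left[(S^*_{\gr n})^q\right]\leq2C\sum_JL_J^q\,\EE\left[V_J^q\right].
\]
Taking $q$-th roots gives \eqref{eq:ros}. For the weak norms, multiply by $x^q$ and take the supremum over $x$ instead.

For \eqref{eq:FN}, combine \eqref{eq:power} and \eqref{eq:min} with
\[
\EE\min\ens{1,(L_JV_J/x)^q}\leq(L_Jv_J/x)^q+\PP\ens{V_J>v_J},
\]
and choose $x=e\sum_JL_Jv_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For $0<\gamma\leq1$, define $\mu_J$ by $\mu_J((0,u])=\exp(1-u^{-\gamma/d_J})$. Then $H_{\mu_J}(u)^{d_J}=u^{-\gamma}$, and for every $Z\geq0$,
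\[
\EE\exp\big(-Z^{-\gamma/d_J}\big)\leq\int\PP\ens{Z>u}\mu_J(\dd u)\leq e\,\EE\exp\big(-Z^{-\gamma/d_J}\big).
\]
For $\gamma<1$, apply \eqref{eq:main} with $\lambda=\infty$ and $K_J=1/(1-\gamma)$. For $\gamma=1$ and $r=2$, the inequality in the second assertion would imply \eqref{eq:general} with $\int_0^1H_{\mu_{[d]}}^{d/2}\dd u=\infty$. This contradicts item (2) of Theorem~\ref{thm:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BK}]
Apply \eqref{eq:power} with $q>\max\ens{p,p_0}$, $\lambda=1$ and $x=\eps\abs{\gr n}^\alpha$. Let $L$ be the common dilation. Below, $c$ denotes constants that do not depend on $\gr n$.

If $J\neq\emptyset$, choose $k\in J$. Then $\F_{\gr i-\gr e_J}\subset\F_{\gr i-\gr e_k}$, so assumption (2) and the inequalities of Jensen and Minkowski give $\EE[V_J^{p_0}]\leq c\abs{\gr n}^{p_0/r}$. By \eqref{eq:min}, the term indexed by $J$ is at most $c\abs{\gr n}^{-p_0(\alpha-1/r)}$. After multiplication by $\abs{\gr n}^{p\alpha-2}$, the exponent of $\abs{\gr n}$ is less than $-1$, so the series converges.

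For $J=\emptyset$, we have $\PP\ens{V_\emptyset>t}\leq\abs{\gr n}\PP\ens{Y>t}$. For $N\geq1$, at most $N(1+\log N)^{d-1}$ indices satisfy $\abs{\gr n}\leq N$. Since $p\alpha\geq1$, it follows that
\[
\sum_{\gr n}\abs{\gr n}^{p\alpha-1}\ind\ens{\abs{\gr n}^\alpha<y}\leq c\,y^p(1+\log_+y)^{d-1},\qquad y>0.
\]
With $y=LY/(\eps u)$, the contribution of $J=\emptyset$ to the series is at most
\[
c\,\EE\left[Y^p(1+\log_+Y)^{d-1}\right]\int_0^1u^{q-p-1}\log^{d-1}(e/u)\,\dd u<\infty.\qedhere
\]
\end{proof}

\end{document}
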